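# DC pension investment with a non-concave utility and portfolio bounds: smoothness, an existence criterion and the regions of the optimal strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DC pension manager in the Black–Scholes market must deliver a guaranteed terminal wealth and keep the stock proportion in a bounded interval $[-J,K]$. Initial wealth is positive and more than covers the guarantee. The utility $U$ is continuous, strictly increasing and of at most linear growth, but need not be concave. We prove that the value function is a classical solution of the degenerate HJB equation. An optimal strategy adapted to the stock price exists if and only if $J\le K$, or $J>K$ and $U$ is a concave function of an explicit power of wealth. It is then unique and given by a long-only feedback rule. If in addition $U'$ is continuous (infinite values allowed), the value function inherits the pattern of concave and convex regions of $U$. For bounds on total wealth, we also bound the number of intervals on which the cap $K$ binds, and recover the solution of Dong, Zhang, Hua and Yin for the weighted utility as $K\to\infty$.

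**Keywords:** DC pension plan, weighted utility, non-concave utility, portfolio bounds, HJB equation.

## 1. Introduction

In a defined contribution (DC) plan, retirement income depends on how the account is invested. Models of this decision often contain a minimum guarantee, called a portfolio insurance (PI) constraint, and a reference point, which makes the utility non-concave. Dong et al. (2021) combine an S-shaped utility and a concave utility under a PI constraint. They show that the optimal terminal wealth has a two- or three-region form and compute the strategy that replicates it. This strategy uses unbounded leverage near retirement, whereas pension accounts usually face limits on both borrowing and short sales.

Non-concave problems are mostly solved by passing to the concave envelope, see Carpenter (2000), Reichlin (2013) and Bichuch and Sturm (2014). The method survives cone constraints, see Dong and Zheng (2019) and Bian et al. (2019), but fails under two-sided bounds. The closest earlier work is Dai et al. (2022). For bounded portfolios and possibly discontinuous utilities, they characterize the value function as a viscosity solution, prove convergence of a difference scheme, and find that the investor may gamble by selling short.

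For concave utilities with borrowing limits, smoothness and feedback rules are known, see Zariphopoulou (1994), Guan et al. (2022) and Tian and Zhu (2022). Belkina et al. (2011) study bounded long and short positions in a ruin problem. Wang and Zhang (2017) construct a volatility control problem with no optimal control in the Brownian filtration.

This paper extends the solution of Dong et al. (2021) to finite portfolio bounds and to every continuous, strictly increasing utility of at most linear growth. There are three main results.

- The value function is smooth, although $U$ need not be smooth or concave and the manager may choose zero volatility (Proposition 3.3).
- For each given utility and pair of bounds, an explicit test decides whether an optimal strategy exists. When one exists, it is unique and we give its feedback form (Proposition 3.7).
- When it exists and $U'$ is continuous in the extended sense, the region structure of $U$ passes to the value function. For bounds on total wealth it also passes to the set where the cap binds (Proposition 3.8).

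The feedback is expressed through the value function, for which we have no closed form.

Section 2 sets up the problem and Section 3 solves it. Section 4 treats the weighted utility, and Section 5 concludes. The longer proofs are in the appendix.

## 2. The model

Let $\mathbb F$ be the augmented filtration of a Brownian motion $W$ on $[0,T]$. The interest rate is $r>0$, and the stock has drift $\mu>r$ and volatility $\sigma>0$. Put
$$\vartheta=\frac{\mu-r}{\sigma},\qquad \widetilde W(t)=W(t)+\vartheta t,\qquad \xi(t)=e^{-(r+\vartheta^2/2)t-\vartheta W(t)}.$$
Then $\widetilde W$ is a Brownian motion under $dQ=e^{rT}\xi(T)dP$.

Contributions arrive at a constant rate $c\ge0$. If the amount $\pi$ is held in the stock, wealth follows
$$dX=(rX+c)dt+\sigma\pi\,d\widetilde W.\tag{2.1}$$
For fixed $0\le J<\infty$ and $0<K<\infty$ we require
$$-JX\le\pi\le KX.\tag{2.2}$$
The choice $J=0$, $K=1$ forbids short sales and borrowing. Write $j=\sigma J$, $k=\sigma K$ and $\sigma\pi=\alpha X$ with $\alpha\in[-j,k]$. Starting from $X(t)=x$,
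$$X(s)=\mathcal E(s)\Big(x+c\int_t^s\frac{du}{\mathcal E(u)}\Big),\qquad d\mathcal E=\mathcal E(r\,ds+\alpha\,d\widetilde W),\quad\mathcal E(t)=1.\tag{2.3}$$
Every moment of $\sup\mathcal E$ and of $\sup 1/\mathcal E$ is bounded uniformly in $\alpha$. These *moment bounds* supply the uniform integrability used below.

Let $L>0$ be the guarantee, and define the value of future contributions and the *floor* by
$$H(t)=\frac cr\big(1-e^{-r(T-t)}\big),\qquad \ell(t)=Le^{-r(T-t)}-H(t).$$

**Definition 2.1.** *A control from $(t,x)$ is a $[-j,k]$-valued process $\alpha$ that is progressively measurable for the increments of $W$ after $t$. It is admissible if $X(T)\ge L$ a.s.*

The forward wealth $Y(s)=e^{r(T-s)}(X(s)+H(s))$ satisfies $Y(T)=X(T)$ and
$$dY=p\,d\widetilde W,\qquad p=\alpha\, m(s,Y),\qquad m(s,y)=y-e^{r(T-s)}H(s).\tag{2.4}$$
We call $p$ the exposure. Since $Y$ is a $Q$-martingale, admissibility is equivalent to $X\ge\ell$ at all times, and a fund that reaches the floor holds only cash afterwards.

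We assume throughout that **$U:[L,\infty)\to\mathbb R$ is continuous and strictly increasing, with $U(x)\le C(1+x)$.** The letter $C$ denotes constants that may change from line to line. Set
$$D=\{(t,x):0\le t<T,\ x>\ell(t)^+\},\qquad V(t,x)=\sup_{\alpha\text{ admissible}}E[U(X(T))],\quad (t,x)\in\overline D.$$
The problem is to attain $V(0,x_0)$ for a given $x_0>\ell(0)^+$. As $V$ depends on $t$ only through $T-t$, we may lengthen the horizon and treat $t=0$ as an interior time in local arguments.

**Remark 2.2.** Total wealth $X+H$ solves (2.1) with $c=0$ and has the same terminal value as $X$. Thus the case $c=0$ also covers any contribution rate when the bounds refer to total wealth.

## 3. Optimal trading strategy under PI constraint and portfolio bounds

Write $v(t,y)$ for $V$ in the forward variable, and let
$$F(t,y,q,\Gamma)=\max_{-jm(t,y)\le p\le km(t,y)}\big(\vartheta pq+\tfrac12p^2\Gamma\big).$$

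**Lemma 3.1.** *$V$ is continuous on $\overline D$, satisfies $U(L)\le V\le C(1+x)$, and equals $U(L)$ on the floor. The function $v$ is strictly increasing in $y$ and nonincreasing in $t$. For every admissible control and every stopping time $\tau\in[t,T]$,*
$$E[U(X(T))]\le E[v(\tau,Y(\tau))]\le v(t,y).\tag{3.1}$$
*In the interior, $v$ is a viscosity solution of $v_t+F(t,y,v_y,v_{yy})=0$.*

*Proof.* The bounds and the value on the floor follow from (2.3) and (2.4).

Let $x<x'$. A control admissible from $x$ is admissible from $x'$, and there pays $(x'-x)\mathcal E(T)$ more. By the moment bounds, with probability at least $1/2$ the two terminal wealths lie in a compact subset of $\{(u,u'):L\le u<u'\}$ that does not depend on the control. This gives strict monotonicity.

Conversely, take a control admissible from $x'$ and use it from $x$ until the floor is reached. The difference of the terminal wealths is nonnegative and has $Q$-mean $e^{r(T-t)}(x'-x)$. It is therefore small in probability, uniformly in the control. So $v$ is continuous in $y$, locally uniformly in $(t,y)$.

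Holding cash, and conditioning (see Claisse et al. (2016)), give
$$v(t',y)\le v(t,y)\le\sup_\alpha E[v(t',Y(t'))],\qquad t<t'.$$
Joint continuity follows. Conditioning also gives the first inequality in (3.1).

For the second inequality, hold cash from $\tau$ to the next point of a finite time grid. Round the wealth down to a countable grid containing $\ell^+$, and continue with a nearly optimal control for that grid point. This is admissible and pays at least as much as it would from the grid point. Now refine the grids. The viscosity property is the usual consequence of (3.1), see Fleming and Soner (2006, Chapter V). □

Suppose $q>0$ and $p$ attains the maximum in $F$. Then $p\neq0$. If $p>0$, then $\vartheta q+p\Gamma\ge0$, with equality when $p<km$. If $p<0$, then $\Gamma>0$, so $p=-jm$ and $F\ge\vartheta kmq$. Hence
$$|p|q\le CF,\qquad\text{and}\qquad F=\tfrac12\vartheta pq\ \text{ unless }p\in\{km,-jm\}\setminus\{0\}.\tag{3.2}$$

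The next lemma says that both wealth and time have strictly positive marginal value.

**Lemma 3.2.** *Near each interior point there are constants $0<q_-\le q_+$ such that, for all small $d>0$,*
$$q_-d\le v(t,y+d)-v(t,y)\le q_+d,\qquad v(t,y)-v(t+d,y)\ge q_-d.$$

*Proof.* See Appendix. □

**Proposition 3.3.** *$V\in C^{1,2}(D)$, $V_x>0$, and*
$$V_t+\big(rx+c+x\,h(R)\big)V_x=0,\qquad R=\frac{xV_{xx}}{V_x},\qquad h(R)=\max_{-j\le\alpha\le k}\big(\vartheta\alpha+\tfrac12\alpha^2R\big).\tag{3.3}$$

*Proof.* Let a smooth $\phi$ touch $v$ from above in a neighbourhood given by Lemma 3.2. Then $\phi_y\in[q_-,q_+]$ and $F\ge-\phi_t\ge q_-$. By (3.2), every maximizing control satisfies $|\alpha|\ge\alpha_0$, where $\alpha_0>0$ depends only on the neighbourhood.

Thus $v$ remains a subsolution when the controls with $|\alpha|<\alpha_0$ are removed. It trivially remains a supersolution. The new equation is uniformly parabolic, so the regularity theorem (F2) of the appendix applies. Changing variables gives (3.3). □

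Define
$$\hat\alpha(R)=\frac{\vartheta}{\max(-R,\vartheta/k)},\qquad R_0=\begin{cases}2\vartheta/(j-k),&j>k,\\ \infty,&j\le k.\end{cases}$$
For $R<R_0$ the only maximizer in $h$ is $\hat\alpha(R)$, and $h'=\hat\alpha^2/2$. For $R>R_0$ it is $-j$. At $R=R_0$ the maximizers are $k$ and $-j$. In particular, $h$ is increasing and locally bi-Lipschitz.

We also use the variable $z=\log x$, with $w(t,z)=V(t,e^z)$, $g(z)=r+ce^{-z}$ and $\Lambda=h(R)$. Let $\mathcal W$ be the class of functions $f(t,z)$ such that $f,f_z$ are continuous and $f_t,f_{zz}\in L^2_{\rm loc}$.

**Lemma 3.4.** *The functions $w_t,w_z,\Lambda$ belong to $\mathcal W$, so $R$ is locally Lipschitz in $z$. Almost everywhere,*
$$(\log w_z)_t+\Lambda_z+(r+\Lambda)(1+R)+ce^{-z}R=0,\tag{3.4}$$
$$R_t+\Lambda_{zz}+(1+R)\Lambda_z+(g+\Lambda)R_z=ce^{-z}R.\tag{3.5}$$

**Lemma 3.5.** *Let $j>k$ and $\kappa=1+R_0$.*

*(i) $R\le R_0$ on $D$ if and only if $U$ is a concave function of $x^\kappa$.*

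*(ii) Suppose $R\ge R_0$ at some point with $t>0$. Then the domain contains a rectangle $[t_1,t_2]\times[z_1,z_2]$, with $0<t_1<t_2$, on which $R>0$ and the following holds. For some Lipschitz function $\gamma:[t_1,t_2]\to(z_1,z_2)$, $R-R_0$ has the sign of $\gamma(t)-z$ throughout, or the opposite sign throughout.*

**Lemma 3.6.** *Let $j>k$, let $\tau\le\tau'\le T$ be $\mathbb F$-stopping times, and put $A=\{\tau<\tau'\}$. Let $N$ be continuous and $\mathbb F$-adapted, with $N(\tau)=0$ on $A$. Suppose that on $A$, between $\tau$ and $\tau'$,*
$$dN=\alpha\,dW+b\,dt,\qquad \alpha\in\{k,-j\},\qquad \alpha N\ge0,$$
*where $N$ and $b$ are bounded by a constant. Then $P(A)=0$.*

*Proofs.* See Appendix. □

**Proposition 3.7.** *Let $x_0>\ell(0)^+$. An optimal $\mathbb F$-adapted strategy exists if and only if one of the following holds.*

*Case A. $J\le K$.*

*Case B. $J>K$ and $s\mapsto U(s^{1/\kappa})$ is concave on $[L^\kappa,\infty)$, where*
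$$\kappa=1+\frac{2(\mu-r)}{\sigma^2(J-K)}.$$

*In both cases the optimal strategy is unique $dt\times P$-a.e. Until the floor is reached, it is*
$$\pi^*(t)=\begin{cases}KX^*(t),&R(t,X^*(t))\ge-\dfrac{\mu-r}{\sigma^2K},\\[2mm]-\dfrac{\mu-r}{\sigma^2}\dfrac{V_x}{V_{xx}}(t,X^*(t)),&\text{otherwise},\end{cases}\tag{3.6}$$
*and afterwards it is zero. The law of $X^*(T)$ has support $[L,\infty)$.*

*Proof.* For an admissible control, let $\zeta$ be the minimum of $T$ and the hitting time of the floor. Apply Itô's formula up to the exit times from compact subsets of $D$. Lemma 3.1, with dominated and monotone convergence, gives
$$V(0,x_0)-E[U(X(T))]=E\int_0^\zeta XV_x\big[h(R)-\vartheta\alpha-\tfrac12\alpha^2R\big]dt.\tag{3.7}$$
So a control is optimal exactly when it attains $h(R)$ a.e. before $\zeta$.

*Existence and uniqueness.* In Cases A and B we have $R<R_0$ for $t>0$. In Case B this follows from the two parts of Lemma 3.5. By Lemma 3.4, the equation
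$$dX=(rX+c)dt+\hat\alpha(R(t,X))X\,d\widetilde W$$
has a pathwise unique strong solution until it leaves all compact subsets of $D$. Set $\alpha=0$ from then on. By (2.3), $X$ is positive and continuous on $[0,T]$, so this exit occurs at $T$ or on the floor. The control is therefore admissible. By (3.7) it is optimal, and every optimal wealth process solves the same equation.

*Support.* We use a standard barrier argument, which applies to an optimal control for any $J,K$. Let $\psi$ be a $C^1$ curve on $[0,t']$ with $\psi(0)=\log x_0$ and $(t,e^{\psi(t)})\in D$. In a tube of small radius $\epsilon$ around $\psi$, the process $\Delta=\log X-\psi$ has bounded drift, and $|\alpha|\ge\alpha_0>0$ by (3.7). With $u=\epsilon^2-\Delta^2$, the drift of $u^2$ is at least
$$4\alpha_0^2\epsilon^2-Cu\ge-C'u^2.$$
Hence $e^{C't}u^2$ is a submartingale until it vanishes. It follows that $\log X$ stays in the tube up to $t'$ with positive probability.

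Given $x>L$, take $\psi(t')=\log x$ with $t'$ close to $T$. By (2.3), $X(T)$ is then close to $x$ with positive probability.

*Nonexistence.* Suppose neither case holds and $\alpha$ is optimal. By Lemma 3.5(i) and continuity, $R>R_0$ at a point with $t>0$. Take the rectangle and the curve from Lemma 3.5(ii), and put
$$\tau=t_2\wedge\inf\{t\ge t_1:\log X(t)=\gamma(t)\},\qquad\tau'=t_2\wedge\inf\{t\ge\tau:\log X(t)\notin(z_1,z_2)\}.$$
A thin tube through $(t_1,z_1)$ and $(t_2,z_2)$ shows that $P(\tau<\tau')>0$. Between these times, (3.7) forces $\alpha\in\{k,-j\}$, with $\alpha=k$ on one side of $\gamma$ and $\alpha=-j$ on the other. This contradicts Lemma 3.6, applied to $(\log X-\gamma,W)$ or to $(\gamma-\log X,-W)$. □

We turn to the regions in (3.6). Say that a function on an interval has *type $n$* if the interval splits into $n$ consecutive, possibly empty, subintervals on which the function is alternately nonincreasing and nondecreasing, beginning with nonincreasing.

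**Proposition 3.8.** *Assume Case A or B. Suppose $U(x)=U(L)+\int_L^xU'(s)ds$ with $U':[L,\infty)\to[0,\infty]$ continuous. Let $\rho\in\mathbb R$ satisfy $c\rho=0$. If $x^{-\rho}U'(x)$ has type $n$, then so does $x^{-\rho}V_x(t,x)$ for every $t<T$. In particular:*

*(i) For any $c\ge0$, if $U'$ has type $n$, then $V(t,\cdot)$ is alternately concave and convex on $n$ consecutive, possibly empty, intervals.*

*(ii) Let $c=0$, and suppose $x^{\vartheta/k}U'(x)$ has type $n$. At each time $t<T$, the range of wealth splits into $n$ consecutive, possibly empty, intervals. On the odd-numbered ones $\pi^*=-\frac{\mu-r}{\sigma^2}V_x/V_{xx}$, and on the even-numbered ones $\pi^*=KX^*$.*

*Proof.* See Appendix. □

## 4. Analysis of the weighted utility

Dong et al. (2021) take $U=aU_1+(1-a)U_2$, where $U_1$ is S-shaped with reference point $\theta>L$ and $U_2$ is concave. Let $0<a\le1$. Under their assumptions, $U'$ is continuous in the extended sense, has type 3, and satisfies $U'(\theta)=\infty$. Moreover, $U$ grows at most like a power smaller than one. Their example is
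$$U_1(x)=\begin{cases}-B(\theta-x)^{\gamma_1},&x<\theta,\\(x-\theta)^{\gamma_2},&x\ge\theta,\end{cases}\qquad U_2(x)=x^{\gamma_3},\qquad B>1,\quad 0<\gamma_i<1.\tag{4.1}$$

**Proposition 4.1.** *For the weighted utility with $a>0$, an optimal strategy exists if and only if $J\le K$. In that case, for every $t<T$, $V(t,\cdot)$ is concave, convex and concave on three consecutive, possibly empty, intervals.*

*Suppose also that $c=0$ and (4.1) holds. Then Proposition 3.8(ii) applies with $n=4$. It applies with $n=3$ if*
$$K\ge\frac{\mu-r}{\sigma^2(1-\max(\gamma_2,\gamma_3))}.\tag{4.2}$$

*Proof.* A concave function of $x^\kappa$ is Lipschitz near $\theta$, so Case B cannot occur. The shape of $V$ follows from Proposition 3.8(i).

The function $\log|e^z-\theta|$ is concave on each side of $\log\theta$. Under (4.1), $x^{\vartheta/k}U'(x)$ is therefore a sum of log-convex functions of $z=\log x$ on each side of $\theta$. It tends to infinity at $\theta$, so it has type 4. Under (4.2) it is bounded as $x\to\infty$, and is thus nonincreasing on $(\theta,\infty)$. □

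The benchmark data of Dong et al. (2021) give $(\mu-r)/\sigma^2=4/9$ and $\gamma_2=0.3$. With $J=0$ and $K=1$ imposed on total wealth, the optimal strategy therefore has at most three regions for every weight $a>0$ and every $\gamma_3\le5/9$.

Without bounds, the optimal terminal wealth $X^\infty$ maximizes $U(x)-\beta^*\xi(T)x$ over $x\ge L$, where $\beta^*>0$ is fixed by $E[\xi(T)X^\infty]=x_0+H(0)$. This is Proposition 3.4 of Dong et al. (2021). It never takes values in a certain interval around $\theta$. By Proposition 3.7, every finite cap $K\ge J$ fills this gap. The gap reappears in the limit.

**Proposition 4.2.** *Take the weighted utility, fix $J$, and assume $x_0>\ell(0)>0$. (The inequality $\ell(0)>0$ always holds for bounds on total wealth.) As $K\to\infty$, the optimal terminal wealth $X^K$ converges in probability to $X^\infty$.*

*Proof.* We have $X^\infty=L+G(\widetilde W(T))$ with $G\ge0$ nondecreasing. Choose bounded, Lipschitz, nondecreasing functions $0\le G_i\uparrow G$ a.e. Replicate $L+G_i(\widetilde W(T))$ and keep the remaining capital in cash. The exposure is nonnegative and bounded, while $X\ge\ell(0)>0$. The strategy is therefore admissible for large $K$, and
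$$\liminf_{K\to\infty}E[U(X^K)]\ge E[U(X^\infty)].$$
Both wealths have the same price. Hence the nonnegative variable
$$U(X^\infty)-U(X^K)-\beta^*\xi(T)(X^\infty-X^K)$$
tends to zero in $L^1$. Almost surely, $U(x)-\beta^*\xi(T)x$ has a unique maximizer and tends to $-\infty$ as $x\to\infty$. Passing to almost surely convergent subsequences proves the claim. □

## 5. Conclusions

For continuous, strictly increasing utilities of at most linear growth, the guaranteed DC problem with finite portfolio bounds has a smooth value function. Either there is a unique optimal strategy and it never sells short, or no strategy adapted to the stock price is optimal. Proposition 3.7 decides between these alternatives from the utility and the bounds. For the weighted utility with $J\le K$, the manager is risk seeking on at most one interval of wealth at each time.

We have not treated discontinuous utilities. We have also counted the intervals on which the cap binds only for bounds on total wealth. The count for bounds on the account value with $c>0$ remains open here.

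## 6. Appendix

We use the following known results. All equations run backward in time and are posed on rectangles.

**(F1)** Consider a Bellman equation with a compact control set and with drift and volatility uniformly Lipschitz in the state. A continuous viscosity subsolution lies below a continuous supersolution if it does so on the terminal and lateral sides (Fleming and Soner (2006), Section V.8).

**(F2)** If in addition the coefficients are smooth, with bounds uniform in the control, and the squared volatility is bounded away from zero, then continuous viscosity solutions are $C^{1,2}$ in the interior (Krylov (1987), Chapter 6; Wang (1992)).

**(F3)** Let $u$ be a weak solution of $u_t+(Au_z+B_1u+E)_z+B_2u_z+B_3u=0$, with bounded measurable data and $\inf A>0$. Its interior supremum and Hölder norms are at most $C(\|u\|_{L^2}+\|E\|_\infty)$ (Ladyženskaja et al. (1968), Sections III.8 and III.10).

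**(F4)** Let $0\le f\in\mathcal W$ satisfy $f_t+Af_{zz}+Bf_z\le Cf$ a.e., with bounded measurable coefficients and $\inf A>0$. If $f$ vanishes at an interior point, it vanishes at all later times (the weak Harnack inequality, Lieberman (1996), Chapter VII).

**(F5)** An Itô process in $\mathbb R^d$ with bounded coefficients and uniformly nondegenerate covariance spends no time in Lebesgue null sets. Itô's formula holds locally for functions with continuous spatial gradient that lie in $W^{1,2}_{d+1}$, or in $W^{2,d}$ if they do not depend on time (Krylov (1980), Chapter 2).

### The proof of Lemma 3.2

*Step 1: the value of wealth.* The coupling below is a probabilistic analogue of the method of Ishii and Lions (1990).

Let $\mathcal K$ be a compact neighbourhood of the given point $(t_0,y_0)$. Choose $\epsilon\in(0,1)$ so that $\mathcal K'=\mathcal K+[0,\epsilon^2]\times[-2\epsilon,2\epsilon]$ lies in the domain. Put
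$$\delta=k\min_{\mathcal K'}m,\qquad M=\max(j,k)\max_{\mathcal K'}m,\qquad C_0=1+2\vartheta M+M^2.$$
Choose $\lambda>0$ with $\lambda^2\delta^2/8-2\vartheta M\lambda\ge2C_0$, and let $d_0=\min(\epsilon,\epsilon^2/(2\lambda))$.

Start two funds at $(t,y)\in\mathcal K$ and $(t,y+d)$, where $0<d<d_0$. One of them, the leader, uses an arbitrary admissible control with exposure $p$. The other uses $\hat p=\delta1_{\{|p|<\delta/2\}}$. Let $Y$ be the lower fund, let $\Delta$ be the gap, and put $\chi(s)=s-t+(Y(s)-y)^2$. Let $\tau$ be the first time at which $\Delta\in\{0,d_0\}$ or $\chi=\epsilon^2$. The follower holds cash after $\tau$.

Before $\tau$, both funds stay in $\mathcal K'$, $\delta/2\le|p-\hat p|\le2M$, and the drift of $\chi$ is at most $C_0$. Hence both processes $e^{\pm\lambda\Delta}-1-\chi$ are submartingales up to $\tau$. At $\tau$, the one with the plus sign is at most 1. It is nonpositive unless $\Delta=d_0$, because $e^{\lambda d_0}-1\le\epsilon^2$. The other gives $E[1-e^{-\lambda\Delta(\tau)}+\chi(\tau)]\le\lambda d$. Therefore
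$$P(\Delta(\tau)=d_0)\ge\lambda d,\qquad P(\Delta(\tau)>0)\le Cd.$$

Apply (3.1) to both funds and take the supremum over the leader's control. If the upper fund leads, we obtain $v(t,y+d)-v(t,y)\le Cd$. If the lower fund leads, we obtain
$$v(t,y+d)-v(t,y)\ge\lambda d\,\min\{v(s,y')-v(s,y'-d_0)\},$$
where the minimum is over pairs of points in $\mathcal K'$. It is positive by Lemma 3.1. This gives $q_-$ and $q_+$.

*Step 2: waiting is strictly suboptimal.* Take a rectangle $\Pi\subset\mathcal K$ around $(t_0,y_0)$, with time interval $[t_1,t_2]$. We use the fact that gain–loss ratios are unbounded in this market, see Biagini and Pinar (2013). Let
$$G=\min\{1,(\widetilde W(t_2)-\widetilde W(t_0)-n)^+\}.$$
Then $E[G]\ge e^{\vartheta n-\vartheta^2(t_2-t_0)/2}E_Q[G]$, so $q_-E[G]>q_+E_Q[G]$ for large $n$. The claim $\eta(G-E_Q[G])$ costs nothing and is replicated with exposure in $[0,\eta]$. For small $\eta$ this is admissible, and (3.1) gives
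$$v(t_0,y_0)\ge v(t_2,y_0)+\eta\big(q_-E[G]-q_+E_Q[G]\big)>v(t_2,y_0).$$

*Step 3: a linear rate.* By Step 2 there is a quadratic $\varphi(y)$ with $\varphi(y_0)<v(t_0,y_0)$ and $\varphi\ge v$ on the terminal and lateral sides of $\Pi$. For $\eta,\nu\in(0,1)$ put
$$t^\eta=t+\eta(t_2-t),\qquad\hat v(t,y)=(1+\nu\eta)v(t^\eta,y)-\nu\eta\varphi(y).$$
On those sides $\hat v\le v$, since $v$ is nonincreasing in time. We show that $\hat v$ is a subsolution.

Every superjet of $\hat v$ at $(t,y)$ comes from a superjet $(b,q,\Gamma)$ of $v$ at $(t^\eta,y)$. Here $q\in[q_-,q_+]$ and $b\ge-F_0$, where $F_0=F(t^\eta,y,q,\Gamma)\ge0$. Let $p$ attain $F_0$. At $(t,y)$ the exposure $\omega p$ is allowed, where
$$\omega=\frac{m(t,y)}{m(t^\eta,y)},\qquad0\le1-\omega\le C\eta(t_2-t_1).$$
By (3.2),
$$\vartheta\omega pq+\tfrac12\omega^2p^2\Gamma=\omega^2F_0+\omega(1-\omega)\vartheta pq\ge\big(1-C_1\eta(t_2-t_1)\big)F_0.$$
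The constant $C_1$ depends only on $\mathcal K$, so we may choose $\Pi$ at the outset with $C_1(t_2-t_1)\le1/2$. The terms involving $\varphi$ are bounded by $C\nu\eta|p|\le C_2\nu\eta F_0$. The left side of the equation at the superjet of $\hat v$ is thus at least
$$(1+\nu\eta)\big[-(1-\eta)+1-\tfrac\eta2\big]F_0-C_2\nu\eta F_0\ge\eta\big(\tfrac12-C_2\nu\big)F_0.$$

Fix $\nu\le1/(2C_2)$. Then (F1) gives $\hat v\le v$, that is,
$$v(t,y)-v(t^\eta,y)\ge\nu\eta\big(v(t^\eta,y)-\varphi(y)\big).$$
Near $(t_0,y_0)$ and for small $\eta$, the last bracket has a positive lower bound. Decreasing $q_-$ completes the proof. □

### The proof of Lemma 3.4

We use Kruzhkov's observation that, in one space dimension, the gradient solves an equation in divergence form. By (3.3),
$$w_t+gw_z+\max_\alpha\big\{\tfrac12\alpha^2w_{zz}+(\vartheta\alpha-\tfrac12\alpha^2)w_z\big\}=0.$$
Let $f$ be a difference quotient of $w$ in $t$ or in $z$. A difference of two maxima lies between the differences evaluated at the two maximizers. Hence
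$$f_t+Af_{zz}+Bf_z=E,$$
where $f,A,1/A,B,E$ are locally bounded uniformly in the step. So $u=f_z$ is a weak solution of $u_t+(Au_z+Bu-E)_z=0$.

For a cutoff function $\eta$, testing with $\eta^4u$ gives $\iint\eta^4u_z^2\le C+C\iint\eta^2u^2$. Also, for every $\epsilon>0$,
$$\iint\eta^2u^2=-\iint f(\eta^2u)_z\le\epsilon\iint\eta^4u_z^2+\tfrac12\iint\eta^2u^2+C_\epsilon.$$
Thus $f_z$, $f_{zz}$ and $f_t$ are bounded in $L^2_{\rm loc}$. By (F3), $f_z$ is locally bounded in a Hölder norm. Letting the step tend to zero gives $w_t,w_z\in\mathcal W$, and hence $\Lambda=-w_t/w_z-g\in\mathcal W$.

Finally, $w_{zz}/w_z=1+R$. Differentiating $w_t+(g+\Lambda)w_z=0$ in $z$ and dividing by $w_z$ gives (3.4). Differentiating (3.4) gives (3.5). □

### The proof of Lemma 3.5

Put $\Lambda_0=h(R_0)=\vartheta k+\frac12k^2R_0$.

**(i)** The inequality $R\le R_0$ says that each $V(t,\cdot)$ is concave in $x^\kappa$. This property passes to $U$ as $t\uparrow T$.

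For the converse we adapt the envelope method of Alvarez et al. (1997). Let $\overline V(t,\cdot)$ be the infimum of the functions $A+qx^\kappa$ that dominate $V(t,\cdot)$ on $[\ell(t)^+,\infty)$. It is nondecreasing and at most $C(1+x)$. It equals $V$ at the left endpoint and, by hypothesis, at $t=T$. It is upper semicontinuous on $\overline D$. Indeed, if $A+qx^\kappa$ dominates at time $t$, then $A+\epsilon+(q+\epsilon)x^\kappa$ dominates at nearby times, by continuity and linear growth.

For every control, Itô's formula and Jensen's inequality give
$$\frac d{ds}E[X^\kappa]\le\kappa(r+\Lambda_0)E[X^\kappa]+\kappa c\,E[X^\kappa]^{1-1/\kappa}.$$
So $E[X(s)^\kappa]\le\Phi_{s-t}(x)^\kappa$, where $\Phi$ is the flow of $\dot x=(r+\Lambda_0)x+c$. By (3.1) and Jensen's inequality, $V(t,x)\le\overline V(s,\Phi_{s-t}(x))$. The flow is affine with nonnegative coefficients, so $\Phi_{s-t}(x)^\kappa$ is concave in $x^\kappa$. It follows that
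$$\overline V(t,x)\le\overline V(s,\Phi_{s-t}(x)),\qquad (t,x)\in D,\quad s\ge t.\tag{6.1}$$

Let $\mathcal L=\partial_t+(rx+c+\vartheta kx)\partial_x+\frac12k^2x^2\partial_{xx}$ and $\phi=V+\epsilon e^{-\lambda t}(1+x^2)$. For large $\lambda$, (3.3) gives $\mathcal L\phi<0$.

If $\overline V\ne V$, then for small $\epsilon$ the function $\overline V-\phi$ has a positive maximum at some $(t,x)\in D$. Near $x$, $\overline V(t,\cdot)$ is affine in $x^\kappa$, so $x\phi_{xx}\ge R_0\phi_x$ at the maximum. By (6.1), we also have $\phi_t+((r+\Lambda_0)x+c)\phi_x\ge0$ there. Together these give $\mathcal L\phi\ge0$, a contradiction.

**(ii)** Let $R(t_0,z_0)\ge R_0$. There is $z_0'$ with $R(t_0,z_0')<R_0$, since otherwise $V(t_0,\cdot)$ would grow at least like $x^\kappa$. Take an open rectangle containing both points, with compact closure in the part of the domain where $t>0$.

We claim that it contains a point where $R=R_0$ and $\Lambda_z\ne0$. If not, $\Lambda_z$ vanishes on $\{\Lambda=\Lambda_0\}$, and so $f=(\Lambda_0-\Lambda)^+\in\mathcal W$. On $\{f>0\}$, multiplying (3.5) by $-h'(R)$ gives
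$$f_t+h'f_{zz}+\big((1+R)h'+g+\Lambda\big)f_z=-h'ce^{-z}R\le h'ce^{-z}(R_0-R)\le Cf.$$
On $\{f=0\}$ the derivatives of $f$ vanish a.e. Since $f(t_0,z_0)=0$, (F4) and continuity give $f(t_0,z_0')=0$. This contradiction proves the claim.

Near such a point, $z\mapsto R(t,z)$ has a bi-Lipschitz inverse $s\mapsto Z(t,s)$, and
$$Z_t=-R_tZ_s\in L^2,\qquad \frac{h'(s)}{Z_s}=\Lambda_z(t,Z),\qquad\Big(\frac{h'(s)}{Z_s}\Big)_s=\Lambda_{zz}Z_s.$$
To justify these identities, invert smooth mollifications of $\Lambda$. Their $z$-derivatives converge uniformly, and their $t$- and $zz$-derivatives converge in $L^2$. Then substitute $\Lambda=h(s)$. Multiplying (3.5) by $Z_s$ now yields
$$-Z_t+\Big(\frac{h'(s)}{Z_s}\Big)_s+(1+s)h'(s)+g(Z)+h(s)=cse^{-Z}Z_s.$$

This equation does not contain $t$ explicitly. Hence $u(t,s)=Z(t+\epsilon,s)-Z(t,s)$ is a weak solution of
$$u_t+(Au_s)_s+B_2u_s+B_3u=0,\qquad A=\frac{h'(s)}{Z_s(t,s)Z_s(t+\epsilon,s)}>0,$$
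with $A,1/A,B_2,B_3$ bounded uniformly in $\epsilon$. By (F3), on a smaller rectangle,
$$\sup|u|\le C\|u\|_{L^2}\le C\epsilon\|Z_t\|_{L^2}.$$
So $\gamma(t)=Z(t,R_0)$ is Lipschitz, and a small rectangle around its graph has the required properties. □

### The proof of Lemma 3.6

The equation is of Tanaka type, but the drift destroys the usual symmetry. We compare two strongly correlated copies, an idea taken from Tsirelson (1997).

Suppose $P(A)>0$, and fix a small $\phi>0$. On an enlarged space, let $W'$ be a Brownian motion that equals $W$ up to $\tau$ and has correlation $\cos2\phi$ with $W$ afterwards. Let $N'$ and $\tau''$ be the same functionals of $W'$ as $N$ and $\tau'$ are of $W$. The two copies share $\tau$ and $A$. By Lusin's theorem, as $\phi\to0$ we have $\tau''\to\tau'$ and $\sup|N'-N|\to0$ in probability.

On the quadrant $s,s'\ge0$ define
$$f(s,s')=\operatorname{Re}\omega^{1+\beta},\qquad\omega=\frac{s+s'}2+i\,\frac{s-s'}2\cot\phi,\qquad\beta=\frac{\phi}{\pi/2-\phi}.$$
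We have $|\arg\omega|\le\pi/2-\phi$, with equality on the axes. Thus $f$ vanishes on the axes, $f(s,s)=s^{1+\beta}$, and
$$f_{ss}+2\cos(2\phi)f_{ss'}+f_{s's'}=0.\tag{6.2}$$
Since $|\operatorname{Im}\omega^\beta|\le|\omega|^\beta\sin\phi$,
$$|f_s|,\ |f_{s'}|\le(1+\beta)\Big(\frac{s+s'}{2\sin\phi}\Big)^\beta.$$
This is bounded on bounded sets, uniformly as $\phi\to0$.

Let $\varsigma(n)=k$ for $n\ge0$ and $\varsigma(n)=-j$ for $n<0$. Put
$$G(n,n')=\varsigma(n)\varsigma(n')\,f\Big(\frac n{\varsigma(n)},\frac{n'}{\varsigma(n')}\Big).$$
Its gradient $(\varsigma(n')f_s,\varsigma(n)f_{s'})$ is continuous across the axes. Its second derivatives are $O(|(n,n')|^{\beta-1})$. Therefore $G\in C^1\cap W^{2,2}_{\rm loc}(\mathbb R^2)$.

On $A$, apply (F5) to $G(N,N')$ between $\tau$ and $\hat\tau=\tau'\wedge\tau''\wedge(\tau+\delta)$. The second-order terms vanish by (6.2), so
$$E[1_AG(N(\hat\tau),N'(\hat\tau))]\le C\delta,$$
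with $C$ independent of $\phi$ and $\delta$. As $\phi\to0$, $G(n,n)\to\varsigma(n)n\ge k|n|$. The uniform gradient bound then gives
$$E\big[1_A|N(\tau'\wedge(\tau+\delta))|\big]\le C\delta.$$

Hence $M=\int_\tau^{\tau'\wedge(\tau+\delta)}\alpha\,dW$ satisfies $E|M|\le C\delta$. The Burkholder–Davis–Gundy inequality gives $E[M^4]\le C\delta^2$. By Hölder's inequality,
$$k^2\delta\,P(\tau'>\tau+\delta)\le E[M^2]\le(E|M|)^{2/3}(E[M^4])^{1/3}\le C\delta^{4/3}.$$
Letting $\delta\to0$ contradicts $P(A)>0$. □

### The proof of Proposition 3.8

The idea is the lap number principle of Matano (1982). Since the optimal strategy is long-only from every initial point, we may take $J=0$.

A continuous function $\psi$ fails to have type $n$ exactly when it has a *zigzag*, that is, points $x^0<\dots<x^n$ with
$$\psi(x^0)<\psi(x^1)>\psi(x^2)<\cdots.$$
To see this, choose the successive intervals of monotonicity as long as possible.

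*Step 1: no guarantee.* Consider a strictly increasing utility on $(0,\infty)$ with $U'=x^\rho\psi$, where $\psi$ is bounded, continuous and of type $n$. Allow all controls. Lemmas 3.1, 3.2 and 3.4 and Proposition 3.3 hold on $[0,T)\times(0,\infty)$, with polynomial bounds in $x$ and $1/x$ in place of the bounds on $V$. Indeed, their proofs use growth only for uniform integrability.

Using the same control from nearby initial wealths gives
$$\inf_\alpha E[U'(X(T))\mathcal E(T)]\le V_x(t,x)\le\sup_\alpha E[U'(X(T))\mathcal E(T)].$$
By the moment bounds, the function
$$q=e^{\lambda(t-T)}x^{-\rho}V_x,\qquad\lambda=(1+\rho)(r+h(\rho)),$$
is polynomially bounded in $x$ and $1/x$, and extends continuously to $t=T$ with value $\psi$.

We have $q\in\mathcal W$ and $q_z/q=R-\rho$. Since $c\rho=0$, (3.4) becomes
$$q_t+\tfrac12\hat\alpha(R)^2q_{zz}+\big(b(R)+ce^{-z}\big)q_z=0,$$
where
$$b(R)=r+\vartheta\hat\alpha(R)+\rho h'(R)+(1+\rho)\int_0^1h'(\rho+u(R-\rho))\,du$$
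is bounded and Lipschitz. Let $Z$ solve $dZ=(b(R)+ce^{-Z})ds+\hat\alpha(R)dW$, with $R$ evaluated at $(s,Z)$. Then $e^Z$ has a representation like (2.3), so it exists up to $T$ and satisfies the moment bounds. By (F5), $q(s,Z(s))$ is a continuous martingale up to $T$.

Suppose $q(t,\cdot)$ has a zigzag whose successive differences exceed $2\epsilon$ in size. Start $Z$ at one of its low points. By optional stopping, with positive probability $q$ never rises by $\epsilon$. Likewise, from a high point, with positive probability it never falls by $\epsilon$. Select one such continuous path from each point. Neighbouring paths cannot meet, because $q$ takes different values on them. Their endpoints therefore form a zigzag of $\psi$, a contradiction.

*Step 2: restoring the guarantee.* Now let $U$ be as in the proposition, and put $\psi=x^{-\rho}U'$. For $i\in\mathbb N$ define
$$\psi_i(x)=\begin{cases}\psi(x)\wedge i,&x\ge L,\\ (\psi(L)\wedge i)+i(L-x),&0<x<L,\end{cases}\qquad U^i(x)=U(L)+\int_L^xs^\rho\psi_i(s)\,ds.$$
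Step 1 applies to $U^i$. Call its value function $V^i$. We have $U^i\uparrow U$ on $[L,\infty)$ and $U^i\to-\infty$ on $(0,L)$. In particular, $\liminf V^i\ge V$ on $D$.

Fix $(t,x)\in D$, and let $X^i$ be the terminal wealth of a $1/i$-optimal control for $V^i(t,x)$. Since $V^i(t,x)\ge U(L)$, the moment bounds force $(L-X^i)^+\to0$ in probability. Switching to cash at the floor gives an admissible terminal wealth $\widehat X^i$. Optional stopping in (2.4) yields
$$E_Q|X^i-\widehat X^i|=2E_Q[(L-X^i)^+]\to0.$$
Consequently,
$$E[U^i(X^i)]\le E[U(X^i\vee L)]\le E[U(\widehat X^i)]+o(1)\le V(t,x)+o(1).$$
Thus $V^i\to V$ pointwise on $D$.

Suppose $x^{-\rho}V_x(t,x)$ had a zigzag. Cauchy's mean value theorem, applied on small intervals around its points, would give a zigzag of $x^{-\rho}V^i_x(t,x)$ for large $i$. This contradicts Step 1.

Finally, the derivative of $x^{-\rho}V_x$ has the sign of $R-\rho$. Statement (i) is the case $\rho=0$. Statement (ii) follows from (3.6) with $\rho=-\vartheta/k$. □

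## References

[1] O. Alvarez, J.-M. Lasry, P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl., 76 (1997), 265-288.

[2] T. Belkina, C. Hipp, S. Luo, M. Taksar, *Optimal constrained investment in the Cramer-Lundberg model*, arXiv:1112.4007 (2011).

[3] S. Biagini, M. Pinar, *The best gain-loss ratio is a poor performance measure*, SIAM J. Financial Math., 4 (2013), 228-242.

[4] B. Bian, X. Chen, Z. Q. Xu, *Utility maximization under trading constraints with discontinuous utility*, SIAM J. Financial Math., 10 (2019), 243-260.

[5] M. Bichuch, S. Sturm, *Portfolio optimization under convex incentive schemes*, Finance Stoch., 18 (2014), 873-915.

[6] J. N. Carpenter, *Does option compensation increase managerial risk appetite?*, J. Financ., 55 (2000), 2311-2331.

[7] J. Claisse, D. Talay, X. Tan, *A pseudo-Markov property for controlled diffusion processes*, SIAM J. Control Optim., 54 (2016), 1017-1029.

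[8] M. Dai, S. Kou, S. Qian, X. Wan, *Nonconcave utility maximization with portfolio bounds*, Manage. Sci., 68 (2022), 8368-8385.

[9] Y. Dong, Y. Zhang, C. Hua, Z. Yin, *Optimal investment of DC pension plan based on a weighted utility*, accepted March 28, 2021.

[10] Y. Dong, H. Zheng, *Optimal investment of DC pension plan under short-selling constraints and portfolio insurance*, Insur. Math. Econom., 85 (2019), 47-59.

[11] W. H. Fleming, H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[12] C. Guan, X. Li, R. Zhou, W. Zhou, *Free boundary problem for an optimal investment problem with a borrowing constraint*, J. Ind. Manag. Optim., 18 (2022), 1915-1934.

[13] H. Ishii, P.-L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations, 83 (1990), 26-78.

[14] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

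[15] N. V. Krylov, *Nonlinear Elliptic and Parabolic Equations of the Second Order*, Reidel, 1987.

[16] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, 1968.

[17] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[18] H. Matano, *Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation*, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 29 (1982), 401-441.

[19] C. Reichlin, *Utility maximization with a given pricing measure when the utility is not necessarily concave*, Math. Financ. Econ., 7 (2013), 531-556.

[20] W. Tian, Z. Zhu, *Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint*, arXiv:2210.01016 (2022).

[21] B. Tsirelson, *Triple points: from non-Brownian filtrations to harmonic measures*, Geom. Funct. Anal., 7 (1997), 1096-1142.

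[22] H. Wang, J. Zhang, *Forward backward SDEs in weak formulation*, arXiv:1712.08982 (2017).

[23] L. Wang, *On the regularity theory of fully nonlinear parabolic equations: II*, Comm. Pure Appl. Math., 45 (1992), 141-178.

[24] T. Zariphopoulou, *Consumption-investment models with constraints*, SIAM J. Control Optim., 32 (1994), 59-85.
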